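\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\def\given{\,|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumptions*}{Assumptions}

\title{From Asymptotic to Finite-Sample Calibration:\\
The Distribution-Free Learning Rate of the Possibilistic\\ Bayes' Rule, up to Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

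\begin{abstract}
The possibilistic Bayes' rule determines a loss-based posterior up to a learning rate, which it leaves open. We determine, up to universal constants, the largest fixed learning rate for which the $\alpha$-cut of this posterior is a distribution-free confidence set for the risk minimiser. The setting is i.i.d.\ data, a vacuous prior, a level $\alpha\le1/4$, and any suitably measurable real-valued loss whose risk attains its minimum under finitely supported distributions. No convexity, smoothness, upper bound or finite dimension is assumed. The answer is $\min\{\log(1/\alpha)/T,\,1/\sigma\}$, where $T$ and $\sigma$ are the worst-case trace and largest eigenvalue of a rescaled Hessian of the log-evidence in the strengths of the individual observations. The upper bound uses only asymptotic coverage under finitely supported distributions. The lower bound gives coverage at every sample size, under every distribution for which the minimal empirical risk is consistent. In this setting, distribution-free asymptotic calibration therefore implies finite-sample calibration at a universal fraction of the learning rate. When $0<T<\infty$, the explicit rate $1/(8T)$ serves all levels $\alpha\le2/5$.
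\end{abstract}

%%%%
\section{Introduction}

A posterior built from a loss is only defined once one has said how much a unit of loss is worth. In generalised Bayesian inference \citep{bissiri2016} this exchange rate is the learning rate $w$. \citet{houssineau2026} show that the same parameter appears when beliefs are possibility functions, that is, functions $\pi:\Theta\to[0,1]$ with supremum one. Both of their derivations lead to
\begin{equation}
\label{eq:posterior}
\pi_w(\theta\given y_{1:n})=\frac{\pi(\theta)\exp\big(-w\sum_{i=1}^n\ell(\theta,y_i)\big)}{\sup_{\vartheta\in\Theta}\pi(\vartheta)\exp\big(-w\sum_{i=1}^n\ell(\vartheta,y_i)\big)},
\end{equation}
and neither selects $w$. They observe that maximising the evidence cannot select it either, and leave its calibration by coverage as an open direction. Since their updates are sequentially coherent, a single $w$ has to serve all sample sizes. We therefore ask: \emph{for which losses does a fixed learning rate turn the cuts of \eqref{eq:posterior} into confidence sets whatever the distribution of the data, and how large can this rate be?}

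For a regular problem, a given distribution and $n\to\infty$, the answer is classical. The excess empirical loss of the risk minimiser converges to a weighted sum of $\chi^2_1$ variables \citep{kent1982}, whose upper quantiles are governed by the sum and the maximum of the weights. A limit taken separately for each distribution need not say anything about a given $n$, and finite-sample versions usually require additional structure.

We show that, in the worst case over distributions, the limit is already right up to a universal factor. Give each observation its own strength and differentiate the log-evidence twice in these strengths. After a natural rescaling, let $T$ and $\sigma$ be the largest trace and the largest eigenvalue that this Hessian can have. For i.i.d.\ data, a vacuous prior and $\alpha\le1/4$, and under the assumptions of Section~\ref{sec:setting}, the largest learning rate that is calibrated at level $\alpha$ is within universal constant factors of
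\begin{equation}
\label{eq:answer}
w_\alpha\doteq\min\Big\{\frac{\log(1/\alpha)}{T},\ \frac1\sigma\Big\}.
\end{equation}
This holds whether calibration is required in the limit or at every sample size. Thus the curvature of the evidence fixes a scale for the loss, even though its value does not.

\paragraph{Contributions.}
We reach \eqref{eq:answer} from two sides.
\begin{itemize}
\item \textbf{View 1 (large samples).} Assume that finitely supported distributions have risk minimisers. Asymptotic coverage under these distributions, at a single level $\alpha<1/2$, then bounds both $T$ and $\sigma$ (Theorem~\ref{thm:necessary}). The smoothness of the evidence is a conclusion of the argument. If $T=\infty$, no positive learning rate is calibrated at such a level.
\item \textbf{View 2 (finite samples).} Assume that $T<\infty$ and that the minimal empirical risk is consistent. For every $n$, the excess empirical loss of the risk minimiser then has mean at most $T$, and exceeds $C(T+\sigma t)$ with probability at most $e^{-t}$, where $C$ is universal (Theorems~\ref{thm:explicit} and~\ref{thm:two-scale}). This is the main technical result. It allows non-convex losses, losses that are unbounded above, and infinite-dimensional parameters.
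\item \textbf{Agreement.} The two bounds match up to universal constants (Theorem~\ref{thm:main}). As an application, we bound the log-likelihood ratio of the nonparametric Gaussian mixture model, for data in a bounded interval, uniformly in $n$ and in the distribution (Appendix~\ref{app:curvature}).
\end{itemize}

%%%%
\section{Related work}

Learning rates are usually chosen by matching asymptotic information or variances \citep{lyddon2019,tanaka2026}, or by bootstrap estimates of coverage \citep{syring2019}. These methods adapt to the distribution at hand, and their justification rests on large samples. \citet{dey2024} obtain finite-sample coverage of risk minimisers under the central condition of \citet{vanerven2015}. They do so by replacing the supremum in \eqref{eq:posterior} with a held-out or lagged estimate, which changes the update rule. We keep the rule and characterise when it is calibrated.

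The closest results are non-asymptotic forms of Wilks' theorem. \citet{boucheron2011} prove concentration of the excess empirical risk for bounded losses under margin and complexity conditions. \citet{spokoiny2012} works under exponential-moment and local quadratic approximation conditions. \citet{ostrovskii2021} obtain bounds in terms of the trace of \citet{takeuchi1976} for self-concordant losses, under tail assumptions and above a critical sample size. Bounds that are uniform in both $n$ and the distribution are known for the multinomial model \citep{agrawal2020} and for the empirical likelihood of a scalar mean \citep{ming2026}. These have far better constants than ours, but each uses the algebra of one problem. In well-specified logistic regression, \citet{chardon2026} find logarithmic factors that the $\chi^2$ limit does not predict, so a limit that holds only within a model is not enough. To our knowledge, no necessary and sufficient condition for a bound uniform in $n$ and in the distribution was available for general losses.

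Several ideas in the proofs come from elsewhere. The link between $\sigma$ and the mixability constant of \citet{vovk1998} is due to \citet{vanerven2012}, and Lemma~\ref{lem:central} is a form of the central condition. We smooth with the exponential weights of the Bayesian bootstrap \citep{rubin1981,newton1994}. The telescoping argument behind the bound on the mean is a probabilistic form of a known identity for genuine Bernstein--Durrmeyer operators \citep{goodman1991,parvanov1994}, so the new content lies mainly in the exponential bounds. Lemma~\ref{lem:one-scale} adapts the planting and resampling proof, by \citet{mossel2022}, of the spread lemma of \citet{alweiss2021}. It is applied to bounded transforms of likelihood ratios of the kind used by \citet{vandegeer2000} for convex models.

%%%%
\section{Calibration and the curvature of the evidence}
\label{sec:setting}

Let $\Theta$ be an arbitrary set and let $\mathcal Y$ be a measurable space whose singletons are measurable.

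\begin{assumptions*}[Loss]
We use the following conditions on $\ell:\Theta\times\mathcal Y\to\R$.
\begin{enumerate}[label=A\arabic*,leftmargin=25pt]
\item\label{A1} (\emph{Finiteness}) For every $y$, $m(y)\doteq\inf_\theta\ell(\theta,y)$ is finite. The maps $y\mapsto\ell(\theta,y)$ and $y_{1:k}\mapsto\inf_\theta\sum_ix_i\ell(\theta,y_i)$, for $x\in[0,\infty)^k$, are measurable.
\item\label{A2} (\emph{Attainment}) For every finitely supported distribution $P$, the risk $\theta\mapsto\E_P\,\ell(\theta,Y)$ attains its minimum.
\end{enumerate}
\end{assumptions*}

\paragraph{Targets.}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with distribution $P$, let $\theta^*\in\Theta$, and put
\[
W_n\doteq\sum_{i=1}^n\ell(\theta^*,Y_i)-\inf_{\theta\in\Theta}\sum_{i=1}^n\ell(\theta,Y_i)\ge0 .
\]
We call $(P,\theta^*)$ a \emph{target} if $W_n/n\to0$ in probability. This is what we mean by consistency of the minimal empirical risk. For finitely supported $P$ it says exactly that $\theta^*$ minimises the risk. For general $P$ it holds at every risk minimiser under a uniform law of large numbers, for instance when $\Theta$ is a compact metric space and the loss is continuous with an integrable envelope. Some such condition is needed. If $\Theta$ consists of the finite subsets of $[0,1]$, $\ell(\theta,y)=\mathbf 1\{y\notin\theta\}$ and $P$ is uniform, then every $\theta^*$ minimises the risk and $W_n=n$, although $W_n=0$ for all finitely supported targets.

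\paragraph{Calibration.}
Unless stated otherwise the prior is vacuous, $\pi\equiv1$, so that $\pi_w(\theta^*\given Y_{1:n})=e^{-wW_n}$. A rate $w\ge0$ is \emph{calibrated at level $\alpha$} if
\begin{equation}
\label{eq:calibration}
\Prob\big(\pi_w(\theta^*\given Y_{1:n})<\alpha\big)\le\alpha
\end{equation}
for every target and every $n$. In other words, the cut $\{\theta:\pi_w(\theta\given Y_{1:n})\ge\alpha\}$ has coverage at least $1-\alpha$. The rate is \emph{asymptotically calibrated at level $\alpha$} if, for each finitely supported target, the limit superior of the left-hand side of \eqref{eq:calibration} is at most $\alpha$. No uniformity is required in this limit.

\paragraph{Curvature.}
Let $h_y(\theta)=\exp(-(\ell(\theta,y)-m(y)))$ be the possibility function carried by an observation. For a tuple $y=(y_1,\dots,y_k)$, repetitions allowed, and strengths $x\in[0,\infty)^k$, the log-evidence is
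\[
\Phi_y(x)\doteq\log\sup_{\theta\in\Theta}\prod_{i=1}^kh_{y_i}(\theta)^{x_i}.
\]
This is a finite supremum of linear functions of $x$. It is thus convex, positively homogeneous and, by \citet[Theorem~10.2]{rockafellar1970}, continuous on the closed orthant. On the open orthant its distributional Hessian is a positive semidefinite matrix of measures, and we set
\[
\mathsf A_y(x)\doteq\diag(\sqrt x)\,\nabla^2\Phi_y(x)\,\diag(\sqrt x).
\]
We define $T,\sigma\in[0,\infty]$ as the least constants such that, for all tuples and in the sense of distributions,
\begin{equation}
\label{eq:curvature}
\tr\mathsf A_y=\sum_ix_i\,\partial_i^2\Phi_y\le T
\qquad\text{and}\qquad
\mathsf A_y\preceq\sigma I .
\end{equation}
Both depend on the loss alone, and $\sigma\le T$. The second inequality says that $\sigma\sum_ix_i\log x_i-\Phi_y$ is convex. When $\sigma<\infty$, the gradient of $\Phi_y$ is therefore locally Lipschitz on the open orthant, and \eqref{eq:curvature} can be read almost everywhere.

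\paragraph{The regular case.}
Suppose that the loss is convex and twice continuously differentiable on an open convex subset of $\R^d$. Suppose also that the risk under $P\propto\sum_ix_i\delta_{y_i}$ has a minimiser, with invertible Hessian $H_P$ and gradient covariance $J_P$. By the implicit function theorem, $\mathsf A_y(x)$ has the same non-zero eigenvalues as $H_P^{-1}J_P$. Hence $T$ extends the worst case of Takeuchi's trace $\tr(H_P^{-1}J_P)$ to problems with no differentiable structure. Examples are given in Appendix~\ref{app:curvature}.

%%%%
\section{View 1: Large-sample calibration}

We first extract what coverage in the limit says about the loss. Write $z_\alpha$ for the upper $\alpha$-quantile of a standard normal variable $Z$.

\begin{theorem}
\label{thm:necessary}
Under Assumptions~\ref{A1}--\ref{A2}, let $0<\alpha<1/2$ and $t>0$. If $\limsup_n\Prob(W_n>t)\le\alpha$ for every finitely supported target, then
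\[
\sigma\le2t/z_\alpha^2\qquad\text{and}\qquad T\le20\,t .
\]
\end{theorem}

\begin{proof}
Fix a tuple $y$ and a positive probability vector $p$, and let $\theta^*$ minimise the risk under $\sum_ip_i\delta_{y_i}$. The function
\begin{equation}
\label{eq:phi}
\phi(x)\doteq\sup_{\theta\in\Theta}\sum_ix_i\big(\ell(\theta^*,y_i)-\ell(\theta,y_i)\big)
\end{equation}
differs from $\Phi_y$ by a linear function, is non-negative, and vanishes at $p$. Moreover $W_n=\phi(N_n)$, where $N_n$ is multinomial with parameters $(n,p)$. Equip $\R^k$ with the inner product of the norm $\|v\|_p^2=\sum_iv_i^2/p_i$. Then $\zeta_n\doteq\sqrt n(N_n/n-p)$ converges to a standard Gaussian vector of the hyperplane $\{v:\sum_iv_i=0\}$. The event $\{W_n\le t\}$ is $\{\zeta_n\in D_n\}$, where $D_n$ is the closed convex set of those $\zeta$ in the hyperplane with $p+\zeta/\sqrt n\ge0$ and $n\phi(p+\zeta/\sqrt n)\le t$.

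Let $v$ be a unit vector of the hyperplane and let $0<\rho<z_\alpha$. If $\rho v\notin D_n$, separation gives a unit vector $e_n$ of the hyperplane such that $D_n$ misses $\{\zeta:\ip{\zeta}{e_n}_p\ge\rho\}$. If this happened infinitely often, we would have $\limsup_n\Prob(W_n>t)\ge\Prob(Z>\rho)>\alpha$. Hence $\phi(p+\rho v/\sqrt n)\le t/n$ for all large $n$. Since $r\mapsto\phi(p+rv)$ is non-decreasing for $r\ge0$, letting $\rho\uparrow z_\alpha$ gives
\[
\limsup_{r\downarrow0}r^{-2}\phi(p+rv)\le t\,z_\alpha^{-2}\,\|v\|_p^2 .
\]
By homogeneity, and because $p$ is orthogonal to the hyperplane, this holds for every $v\in\R^k$. Put $\sigma_0=2t/z_\alpha^2$. As $p$ was arbitrary, the upper symmetric second derivative of $\Phi_y$ at any $x>0$, in any direction $v$, is at most $\sigma_0\sum_iv_i^2/x_i$. A continuous function of one variable whose lower symmetric second derivative is everywhere non-negative is convex. Thus $\sigma_0\sum_ix_i\log x_i-\Phi_y$ is convex, and $\sigma\le\sigma_0$.

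In particular $\nabla\Phi_y$ is locally Lipschitz. By homogeneity it remains to bound $\tau\doteq\tr\mathsf A_y(p)$ at those $p$ where $\nabla\Phi_y$ is differentiable. There $\nabla\phi(p)=0$ and $\nabla^2\phi(p)\,p=0$, so a Taylor expansion gives
\begin{equation}
\label{eq:limit}
2W_n\ \longrightarrow\ X\doteq\sum_j\lambda_jZ_j^2\qquad\text{in distribution},
\end{equation}
where the $\lambda_j\ge0$ are the eigenvalues of $\mathsf A_y(p)$ and the $Z_j$ are independent standard normal variables. Hence $\Prob(X>2t)\le\alpha<1/2$. On the other hand, $\E e^{-sX}\le(1+2s\tau)^{-1/2}$ for $s\ge0$. If $\tau>0$, the choice $s=9/(2\tau)$ gives $\Prob(X\le\tau/10)\le e^{0.45}/\sqrt{10}<1/2$. Therefore $\tau/10\le2t$.
\end{proof}

%%%%
\section{View 2: Finite-sample calibration}

We now show that the two constants which control the limit \eqref{eq:limit} also control every sample size. Assumption~\ref{A2} is not needed in this direction. The first result uses only $T$ and has explicit constants.

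\begin{theorem}
\label{thm:explicit}
Under Assumption~\ref{A1}, if $0<T<\infty$, then for every target and every $n\ge1$,
\[
\E W_n\le T\qquad\text{and}\qquad\E\exp\Big(\frac{W_n}{4T}\Big)\le\frac52 .
\]
Consequently, $w=1/(8T)$ is calibrated at every level $\alpha\le2/5$.
\end{theorem}

The second result separates the location of $W_n$ from the scale of its tail. This matters when the effective dimension $T/\sigma$ is large.

\begin{theorem}
\label{thm:two-scale}
There is a universal constant $C$ such that, under Assumption~\ref{A1} and if $0<T<\infty$, for every target and every $n\ge1$,
\[
\E\exp\Big(\frac{W_n}{C\sigma}\Big)\le\exp\Big(\frac T\sigma\Big).
\]
Consequently, $\Prob\big(W_n>C(T+\sigma t)\big)\le e^{-t}$ for all $t\ge0$.
\end{theorem}

The proofs are in Appendices~\ref{app:explicit} and~\ref{app:two-scale}. They use $T$ and $\sigma$ only as upper bounds in \eqref{eq:curvature}, so they also show that $W_n=0$ almost surely when $T=0$. Both start by giving the observations independent exponential strengths. Integration by parts then expresses the effect of deleting an observation through derivatives of $\Phi_y$, with no remainder term. This lets us pass from a very large sample to a sample of size $n$ by successive deletions.

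\paragraph{Agreement of the two views.}
Let $w^{\mathrm{fin}}_\alpha$ and $w^{\mathrm{asy}}_\alpha$ be the suprema of the rates that are calibrated and asymptotically calibrated at level $\alpha$. In \eqref{eq:answer} we use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}
\label{thm:main}
There are universal constants $c_1,c_2>0$ such that, under Assumptions~\ref{A1}--\ref{A2} and for every $\alpha\in(0,1/4]$,
\[
c_1w_\alpha\le w^{\mathrm{fin}}_\alpha\le w^{\mathrm{asy}}_\alpha\le c_2w_\alpha .
\]
Moreover, the supremum of $\E W_n$ over all targets and all $n$ lies between $T/2$ and $T$.
\end{theorem}

\begin{proof}
Put $L=\log(1/\alpha)$. For $w>0$, the event in \eqref{eq:calibration} is $\{W_n>L/w\}$. If $0<w\le w_\alpha/(2C)$, then $C(T+\sigma L)\le L/w$, and $w$ is calibrated by Theorem~\ref{thm:two-scale}. If $w>0$ is asymptotically calibrated, Theorem~\ref{thm:necessary} gives $w\le20L/T$ and $w\le2L/(z_\alpha^2\sigma)$. The ratio $L/z_\alpha^2$ is bounded on $(0,1/4]$, which proves the first claim.

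The supremum of $\E W_n$ is at most $T$ by Theorem~\ref{thm:explicit}. If it is finite, Markov's inequality and Theorem~\ref{thm:necessary} give $\sigma<\infty$. Fatou's lemma applied to \eqref{eq:limit} then shows that it is at least $T/2$.
\end{proof}

\paragraph{Informative priors.}
For any prior possibility function, \eqref{eq:posterior} gives $\pi_w(\theta^*\given Y_{1:n})\ge\pi(\theta^*)e^{-wW_n}$. At a rate calibrated at level $\alpha$, we thus have $\Prob\big(\pi_w(\theta^*\given Y_{1:n})<\alpha\,\pi(\theta^*)\big)\le\alpha$. Under the conditions of Theorem~\ref{thm:explicit}, with $w\le1/(4T)$ and $\pi(\theta^*)>0$, the ratio $\pi(\theta^*)/\pi_w(\theta^*\given Y_{1:n})$ has mean at most $5/2$. Up to this constant, the posterior-to-prior ratio is an e-posterior in the sense of \citet{grunwald2023}.

\begin{remark}[On the range of levels]
Levels close to one have to be excluded. For the squared loss, $P$ uniform on $\{-1,1\}$ and $n=1$, we have $W_1=1$ surely. Then \eqref{eq:calibration} fails for every $\alpha\in(e^{-w},1)$.
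\end{remark}

%%%%
\section{Discussion}

Under Assumptions~\ref{A1}--\ref{A2}, the update \eqref{eq:posterior} admits a positive distribution-free learning rate at a level $\alpha\le1/4$ exactly when $T<\infty$, and \eqref{eq:answer} gives the best such rate up to universal constants. Mixability, which bounds $\sigma$, does not suffice, and finite dimension is not necessary.

\paragraph{Connection to information conservation.}
For a finitely supported target, inequality \eqref{eq:upper} below gives $W_n\le\sigma n\,\KL(P_n\|P)$, where $P_n$ is the empirical distribution. When $w\le1/\sigma$, the posterior possibility of $\theta^*$ is therefore at least the relative likelihood of $P$. In the pointwise sense of \citet{houssineau2026}, the loss then creates no information beyond that of the full multinomial model. This accounts for the second term of \eqref{eq:answer}. The first term is the cost of normalising by a supremum over about $T/\sigma$ directions.

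\paragraph{Limitations and open questions.}
The rate is a worst case over distributions, and is not learned from the sample. For the absolute loss, among others, our conclusion is an impossibility result. The constant $C$ given by our proof is very large, so Theorem~\ref{thm:explicit} is the version to use numerically. We leave open
\begin{enumerate*}[label=\roman*)]
\item whether $\E e^{wW_n}\le(1-w\sigma)^{-T/\sigma}$ for $0\le w<1/\sigma$, which would contain the bound of \citet{agrawal2020} with its constants, and
\item how far a data-dependent rate can improve on \eqref{eq:answer} at favourable distributions.
\end{enumerate*}

\appendix

%%%%
\section{Examples: computing the curvature}
\label{app:curvature}

\paragraph{Direct computations.}
For $\ell(\theta,y)=\|y-\theta\|^2$ on the unit ball of a Hilbert space, $\tr\mathsf A_y$ is twice the total variance of the weighted sample. Thus $T=2$ in every dimension, and the lower bound $T/2$ in Theorem~\ref{thm:main} is attained. For the log-loss over positive distributions on $k\ge2$ symbols, $\Phi_y(x)=\sum_ix_i\log(x_i/\sum_jx_j)$ for distinct $y_i$, so $\sigma=1$ and $T=k-1$.

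For the absolute loss on $[0,1]$ and $y=(0,1)$, the function $\Phi_y(x)=-\min(x_1,x_2)$ has a kink, so $\sigma=T=\infty$. For least-squares regression over all functions $\mathbb N\to[0,1]$, with responses in $[0,1]$, each value of the covariate contributes one eigenvalue, which can be as large as $1/2$. Here $\sigma=1/2$ but $T=\infty$.

\paragraph{Mixable losses.}
A loss is $\eta$-mixable if, for all $\theta_0,\theta_1\in\Theta$ and $s\in[0,1]$, some $\theta$ satisfies $e^{-\eta\ell(\theta,\cdot)}\ge(1-s)e^{-\eta\ell(\theta_0,\cdot)}+se^{-\eta\ell(\theta_1,\cdot)}$. For such a loss, $T$ can be bounded from the set of minimisers alone.

\begin{proposition}
\label{prop:mixable}
Under Assumptions~\ref{A1}--\ref{A2}, an $\eta$-mixable loss has $\sigma\le1/\eta$. Suppose in addition that every finitely supported distribution has a risk minimiser in a family $\{\theta(u):u\in U\}$, where $U\subseteq\R^d$ and each map $u\mapsto\ell(\theta(u),y)$ is locally Lipschitz. Then $T\le d/\eta$.
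\end{proposition}

\begin{proof}
Fix $x>0$ with minimiser $\theta^*$, let $\theta\in\Theta$, and put $f_i=\exp(\eta(\ell(\theta^*,y_i)-\ell(\theta,y_i)))$. Mixability gives $\sum_ix_i\log(1+s(f_i-1))\le0$, and letting $s\downarrow0$ gives $\sum_ix_i(f_i-1)\le0$. Since $x_i'\log f_i\le x_i'\log(x_i'/x_i)-x_i'+x_if_i$, the function \eqref{eq:phi} satisfies
\[
\eta\,\phi(x')\le\sum_i\big(x_i'\log(x_i'/x_i)-x_i'+x_i\big),
\]
with equality at $x'=x$. So $\sum_ix_i\log x_i-\eta\Phi_y$ has a supporting hyperplane at every $x>0$, and is convex.

The locally Lipschitz map $\nabla\Phi_y$ takes its values in $\{(m(y_i)-\ell(\theta(u),y_i))_i:u\in U\}$. The projection of this set on any $d+1$ coordinates is Lebesgue null. By Fubini's theorem and the area formula, all minors of $\nabla^2\Phi_y$ of order $d+1$ vanish almost everywhere. Hence $\mathsf A_y$ has at most $d$ non-zero eigenvalues almost everywhere, each at most $1/\eta$.
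\end{proof}

\paragraph{Nonparametric Gaussian mixtures.}
Let $\mathcal Y=[-L,L]$ with $L\ge1$, and let $\Theta$ be the set of all probability measures on $[-L,L]$. Put $\ell(\theta,y)=-\log\int e^{-(y-u)^2/2}\,\theta(\mathrm du)$. This loss is $1$-mixable and jointly continuous, and $\Theta$ is weakly compact. The first-order condition shows that a minimiser for finitely supported data is supported on the maxima of a positive combination of the functions $u\mapsto e^{-(y_i-u)^2/2}$ \citep{lindsay1983}. Any such combination with centres in $[-L,L]$ has $O(L^2)$ local maxima \citep{dytso2020,polyanskiy2020}. Parametrising the atoms and their weights, Proposition~\ref{prop:mixable} gives $\sigma\le1$ and $T=O(L^2)$.

By Theorem~\ref{thm:two-scale}, the maximised log-likelihood exceeds that of a risk-minimising mixture by at most $C'(L^2+\log(1/\alpha))$, with probability at least $1-\alpha$ and with $C'$ universal. This holds for every $n$ and every distribution on $[-L,L]$, although the model is infinite-dimensional and misspecified.

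%%%%
\section{Proof of Theorem~\ref{thm:explicit}}
\label{app:explicit}

Rescaling the loss, we assume in this appendix and the next that $\sigma\le1\le T$. We take $T=1$ for Theorem~\ref{thm:explicit} and $\sigma=1$ for Theorem~\ref{thm:two-scale}. Operations on vectors are coordinatewise, $\ip{\cdot}{\cdot}$ is the usual inner product, and $e_j$ is the $j$th basis vector.

A \emph{finite model} is a pair $(\phi,p)$, where $p$ is a positive probability vector and $\phi$ is the sum of some $\Phi_y$ and a linear function, with $\phi\ge0$ and $\phi(p)=0$. As before, $N_n$ is multinomial with parameters $(n,p)$. Our first lemma records the consequences of $\sigma\le1$.

\begin{lemma}
\label{lem:central}
Let $\psi$ be the sum of some $\Phi_y$ and a linear function, and let $\mathcal C_\psi$ be the set of positive vectors $f$ such that $\ip{x}{\log f}\le\psi(x)$ for all $x\ge0$. For $x>0$ and $x'\ge0$,
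\begin{equation}
\label{eq:upper}
\psi(x')\le\ip{x'}{\nabla\psi(x)}+\sum_i\big(x_i'\log(x_i'/x_i)-x_i'+x_i\big).
\end{equation}
A positive vector $f$ belongs to $\mathcal C_\psi$ if and only if
\begin{equation}
\label{eq:central}
\ip{x}{fe^{-\nabla\psi(x)}-1}\le0\qquad\text{for all }x>0 .
\end{equation}
The set $\mathcal C_\psi$ is convex and contains $e^{\nabla\psi(x)}$ for every $x>0$. If $\psi\ge0$, it contains the constant vector $1$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:upper} is the tangent inequality for the convex function $\sum_ix_i\log x_i-\psi$, combined with Euler's identity $\psi(x)=\ip{x}{\nabla\psi(x)}$. For $f\in\mathcal C_\psi$, put $x'=xfe^{-\nabla\psi(x)}$ and bound the left-hand side of \eqref{eq:upper} below by $\ip{x'}{\log f}$. This gives $\sum_i(x_i'-x_i)\le0$, which is \eqref{eq:central}. Conversely, \eqref{eq:central} and $\log s\le s-1$ give $\ip{x}{\log f}\le\psi(x)$ for $x>0$, and hence for $x\ge0$. The constraints \eqref{eq:central} are affine in $f$, so $\mathcal C_\psi$ is convex. The last two claims follow from the tangent inequality for $\psi$ and from the definition.
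\end{proof}

The following lemma reduces both theorems to finite models.

\begin{lemma}
\label{lem:reduction}
Fix $n$, a constant $K$ and a continuous function $\rho:[0,\infty)\to[0,\infty)$. If $\E\rho(\phi(N_n))\le K$ for every finite model, then $\E\rho(W_n)\le K$ for every target.
\end{lemma}

\begin{proof}
Let $\psi$ be the function \eqref{eq:phi} for the tuple $Y_{1:k}$ and the parameter $\theta^*$ of the target, and let $d=\nabla\psi(1,\dots,1)$. Then $\phi=\psi-\ip{\cdot}{d}$ and the uniform vector $p$ form a finite model. We have $\sum_id_i=W_k$, and \eqref{eq:central} with $f=1$ gives
\[
\frac1k\sum_{i=1}^k\big(e^{-d_i}-1+d_i\big)\le\frac{W_k}k .
\]
Let $I_1,\dots,I_n$ be independent uniform indices, with counts $N_n$. By the last display, each $d_{I_j}$ tends to $0$ in probability as $k\to\infty$. The indices are distinct with probability tending to one, and given that they are, $\psi(N_n)$ has the law of $W_n$. Hence $\phi(N_n)=\psi(N_n)-\sum_jd_{I_j}$ converges in distribution to $W_n$, and Fatou's lemma concludes.
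\end{proof}

From now on we fix a finite model. For a vector $N$ of non-negative integers, let $G_N$ have independent gamma coordinates with shapes $N_j$ and unit scale, a zero shape giving the value zero. Define
\[
\Psi(N)\doteq\E\phi(G_N)\ge\phi(N).
\]
When $N$ is random, $G_N$ is drawn conditionally on $N$. The next lemma describes the effect of deleting one observation.

\begin{lemma}
\label{lem:delete}
Let $b\ge0$ be a vector and let $N=e_{j_1}+\dots+e_{j_n}$. Put $F(x)=\phi(b+\sum_ix_ie_{j_i})$, let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and set
\[
u_i=\E\phi(b+G_N)-\E\phi(b+G_{N-e_{j_i}}),\qquad
a_i=\E[\xi_i\,\partial_iF(\xi)],\qquad
\tau_i=a_i-u_i .
\]
Then $0\le\tau_i\le1$ and $\sum_i\tau_i\le T$. If $b=0$, then also
\begin{equation}
\label{eq:a}
\sum_ia_i=\Psi(N)\qquad\text{and}\qquad\sum_i(e^{-a_i}-1)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
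Up to an affine function, $F$ is the log-evidence of the tuple $(y_{j_1},\dots,y_{j_n},y)$ with the last strengths held at $b$. The distributional inequalities $\sum_{i\le n}x_i\partial_i^2F\le T$ and $0\le x_i\partial_i^2F\le1$ hold jointly in $(x,b)$. The integral of $F$ against a test function of $x$ is continuous in $b$, so they hold for every fixed $b\ge0$. In particular $\nabla F$ is locally Lipschitz on the open orthant.

Freeze all coordinates but the $i$th, and call the resulting function $q$. It is convex and continuous on $[0,\infty)$, and $q(s)-q(0)\le sq'(s)\le s\phi(e_{j_i})$, the last bound coming from the subadditivity of $\phi$. Thus $sq'(s)\to0$ as $s\to0$, and integration by parts gives
\[
\int_0^\infty\!\big(q(s)-q(0)\big)e^{-s}\,\mathrm ds=\int_0^\infty\!q'(s)e^{-s}\,\mathrm ds,
\qquad
\int_0^\infty\!(s-1)q'(s)e^{-s}\,\mathrm ds=\int_0^\infty\!sq''(s)e^{-s}\,\mathrm ds .
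\]
We may average over the other coordinates, as $F$ grows at most linearly. This gives $u_i=\E\,\partial_iF(\xi)$ and $\tau_i=\E[\xi_i\,\partial_i^2F(\xi)]$, which proves the first claim.

For $b=0$, Euler's identity gives the first part of \eqref{eq:a}. Inequality \eqref{eq:central} for $\psi=F$ and $f=1$ gives $\sum_i\xi_i(e^{-\partial_iF(\xi)}-1)\le0$. Since $\E\xi_i=1$, Jensen's inequality yields $\E[\xi_ie^{-\partial_iF(\xi)}]\ge e^{-a_i}$, and the second part follows.
\end{proof}

Write $\Poi(\nu)$ for the law of a vector of independent Poisson variables with means $\nu_j$. We next bound the cost of randomising part of the strengths.

\begin{lemma}
\label{lem:gap}
For vectors $b,\nu\ge0$, for $M\sim\Poi(\nu)$, and for a fixed integer vector $N\ge0$,
\[
\E\phi(b+G_M)\le\phi(b+\nu)+T\qquad\text{and}\qquad\E\phi(b+G_N)\le\phi(b+N)+T .
\]
\end{lemma}

\begin{proof}
For $\lambda\ge1$, let $v(\lambda)=\E\phi(b+G_{M_\lambda}/\lambda)$ with $M_\lambda\sim\Poi(\lambda\nu)$. By the law of large numbers and linear growth, $v(\lambda)\to\phi(b+\nu)$ as $\lambda\to\infty$. For fixed $N$, the convex function $s\mapsto\E\phi(b+sG_N)$ and its derivative are $O(1+\sum_jN_j)$, locally uniformly in $s>0$. The series defining $v$ can therefore be differentiated term by term.

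Let $u_i,a_i,\tau_i$ be given by Lemma~\ref{lem:delete} for the vectors $\lambda b$ and $M_\lambda$. Recall that $\frac{\mathrm d}{\mathrm d\lambda}\E h(M_\lambda)=\lambda^{-1}\E\sum_jM_{\lambda,j}\big(h(M_\lambda)-h(M_\lambda-e_j)\big)$ for a fixed function $h$ of linear growth. By the homogeneity of $\phi$, differentiating the Poisson weights thus contributes $\lambda^{-2}\E\sum_iu_i$, while differentiating the factor $1/\lambda$ contributes $-\lambda^{-2}\E\sum_ia_i$. Hence $v'(\lambda)=-\lambda^{-2}\E\sum_i\tau_i\ge-T/\lambda^2$. Integrating over $[1,\infty)$ proves the first claim.

For convex $q$, the sequence $j\mapsto\E q(\xi_1+\dots+\xi_j)$ has non-decreasing increments. Jensen's inequality, applied to one coordinate at a time, then gives $\E\phi(b+G_N)\le\E\phi(b+G_M)$ for $M\sim\Poi(N)$. The second claim follows from the first.
\end{proof}

The last lemma shows that deletions contract an exponential of $\Psi$.

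\begin{lemma}
\label{lem:drift}
If $T=1$ and $b=0$, the quantities of Lemma~\ref{lem:delete} satisfy
\[
\sum_i\big(e^{-u_i/4}-1\big)\le0.315-\omega(\Psi(N)),\qquad\text{where }\omega(s)\doteq\min\{s/10,\,0.55\}.
\]
\end{lemma}

\begin{proof}
For $z>0$, let $\chi(z)=z^4/4-z+3/4$ and $\beta(z)=z^4-1-4\log z\ge0$. We claim that
\begin{equation}
\label{eq:scalar}
\chi(z)\ge\omega(\beta(z))+0.7\,(z-1)_+^2 .
\end{equation}
For $z\le1/5$ this holds because $\chi(z)\ge0.55$. For $z\ge1/5$, consider
\[
D(z)\doteq\chi(z)-\beta(z)/10=0.15z^4-z+0.85+0.4\log z .
\]
We have $D(1)=D'(1)=0$, and $D''(z)=1.8z^2-0.4z^{-2}$ is increasing with $D''(1)=1.4$. This proves \eqref{eq:scalar} for $z\ge1$. On $[1/5,1]$, the function $D$ is first concave and then convex. It is non-negative on the convex part and $D(1/5)>0.006$, so it is non-negative throughout.

Put $z_i=e^{-a_i/4}$, $\delta=\max_i(z_i-1)_+$ and $R=\sum_i(1-z_i^4)$. By \eqref{eq:a}, $R\ge0$ and $\Psi(N)=R+\sum_i\beta(z_i)$. Since $e^{\tau_i/4}-1\le0.285\,\tau_i$ and $\sum_i\tau_i\le1$,
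\[
\sum_i\big(e^{-u_i/4}-1\big)\le\sum_i(z_i-1)+0.285(1+\delta)
=-\frac R4-\sum_i\chi(z_i)+0.285(1+\delta).
\]
By \eqref{eq:scalar} and the subadditivity of $\omega$, this is at most $-\omega(\Psi(N))+0.285+0.285\delta-0.7\delta^2$. The last two terms add up to at most $0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $T=1$ and $\Psi_n=\Psi(N_n)\ge\phi(N_n)$. Deleting a uniformly chosen observation from a sample of size $n$ gives a sample of size $n-1$. Hence, for any function $\rho$,
\begin{equation}
\label{eq:recursion}
\E\rho(\Psi_{n-1})=\frac1n\,\E\sum_{i=1}^n\rho(\Psi_n-u_i).
\end{equation}
Take $\rho(s)=s$ and use $\sum_iu_i\ge\Psi_n-1$. This shows that $(\E\Psi_n-1)/n$ is non-decreasing in $n$. Its limit is $0$, because $0\le\Psi_n\le n\phi(N_n/n)+1$ by Lemma~\ref{lem:gap}. Therefore $\E\Psi_n\le1$.

Now let $E_n=\E e^{\Psi_n/4}$. For $s\ge0$ we have $e^{s/4}(0.55-s/10)\le0.4e^{3/8}<0.235\times\frac52$, and so
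\[
e^{s/4}\big(0.315-\omega(s)\big)\le-0.235\,\big(e^{s/4}-\tfrac52\big).
\]
Together with \eqref{eq:recursion} and Lemma~\ref{lem:drift}, this gives
\[
E_{n-1}-\tfrac52\le\big(1-0.235/n\big)\big(E_n-\tfrac52\big).
\]
If some term of the sequence $(E_n)$ exceeded $5/2$, the sequence would thus tend to infinity.

However, it is bounded. Since $\nabla\phi(np)=0$, Lemma~\ref{lem:gap} and \eqref{eq:upper} give $\Psi_n\le1+n\KL(N_n/n\,\|\,p)$. By \citet[Theorem~I.3]{agrawal2020}, $\E\exp(sn\KL(N_n/n\,\|\,p))\le(1-s)^{-(k-1)}$ for $0\le s<1$, where $k$ is the length of $p$. Hence $E_n\le5/2$ for all $n$.

Lemma~\ref{lem:reduction} extends both bounds to all targets. For $w=1/(8T)$, Markov's inequality bounds the probability in \eqref{eq:calibration} by $\frac52\alpha^2$, which is at most $\alpha$ when $\alpha\le2/5$.
\end{proof}

%%%%
\section{Proof of Theorem~\ref{thm:two-scale}}
\label{app:two-scale}

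Let $\sigma=1\le T$, fix a finite model, and put $\mu=np$ and $\mathcal C=\mathcal C_\phi$. As $\nabla\phi(\mu)=0$, \eqref{eq:central} gives
\begin{equation}
\label{eq:mean-f}
\ip{\mu}{f-1}\le0\qquad\text{for all }f\in\mathcal C .
\end{equation}
Let $Q$ be any finitely supported law on non-negative integer vectors, and put $K=\KL(Q\,\|\,\Poi(\mu))$. Unless stated otherwise, $N\sim Q$. Our aim is to prove $\E\phi(N)\le C_0(K+T)$ with $C_0$ universal.

An empirical minimiser may have a very large true risk. The first lemma allows us to add a multiple of the true distribution to the sample, which removes this difficulty.

\begin{lemma}
\label{lem:regularise}
For every $\kappa>0$,
\[
\E\phi(N)\le\E\phi(N+\kappa\mu)+2K+2T\big(1+\log(1+\kappa)\big).
\]
\end{lemma}

\begin{proof}
For any integer vector and $b=0$, Lemma~\ref{lem:delete} and the bound $e^{-u_i/2}\le\frac12(e^{-a_i}+e^{\tau_i})$ give
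\[
\sum_i\big(e^{-u_i/2}-1\big)\le\tfrac12(e-1)\sum_i\tau_i\le T .
\]
Consider the chain that deletes each observation at unit rate. By this inequality, its generator applied to $e^{\Psi/2}$ is at most $Te^{\Psi/2}$. Let $M\sim\Poi(\mu)$ and $M'\sim\Poi(\kappa\mu)$ be independent. Given $M+M'$, the vector $M$ has the law of this chain at time $\log(1+\kappa)$, started from $M+M'$. Hence
\[
\E\exp\Big(\tfrac12\big(\Psi(M)-\Psi(M+M')\big)\Big)\le(1+\kappa)^T .
\]
The two parts of Lemma~\ref{lem:gap}, used in turn, give
\[
\E[\Psi(M+M')\given M]\le\E[\phi(G_M+\kappa\mu)\given M]+T\le\phi(M+\kappa\mu)+2T .
\]
By Jensen's inequality and $\Psi\ge\phi$, we obtain $\E\exp\big(\tfrac12(\phi(M)-\phi(M+\kappa\mu))\big)\le e^T(1+\kappa)^T$. The claim follows from the Donsker--Varadhan inequality $\E h(N)\le K+\log\E e^{h(M)}$.
\end{proof}

We now hide $N$ in increasing amounts of noise. Let $M^{(0)}=N$, and obtain $M^{(l)}$ from $M^{(l-1)}$ by adding an independent $\Poi(2^{l-1}\mu)$ vector. For $l\ge1$, and with $0/0=0$, define
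\[
r_l\doteq\E\sum_j\frac{\big(\E[N_j\given M^{(l)}]-2^{-l}M^{(l)}_j\big)^2}{M^{(l)}_j}.
\]
This measures how much of $N$ can still be recognised at level $l$. The next lemma bounds the total over all levels.

\begin{lemma}
\label{lem:budget}
It holds that $\sum_{l\ge1}r_l\le2K$.
\end{lemma}

\begin{proof}
Let $K_l$ be the relative entropy of the law of $M^{(l)}$ with respect to $\Poi(2^l\mu)$, so that $K_0=K$. If $N$ had law $\Poi(\mu)$, then given $M^{(l)}$ the coordinates of $M^{(l-1)}$ would be independent and binomial with parameters $(M^{(l)}_j,1/2)$. Apply the chain rule to the pair $(M^{(l-1)},M^{(l)})$ in both orders. It shows that $K_{l-1}-K_l$ is the expected relative entropy of the actual conditional law with respect to this binomial law. Hoeffding's lemma and the Donsker--Varadhan inequality then give
\[
K_{l-1}-K_l\ge2\,\E\sum_j\frac{\delta_j^2}{M^{(l)}_j},
\qquad\delta\doteq\E[M^{(l-1)}\given M^{(l)}]-\tfrac12M^{(l)} .
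\]
Given $N$ and $M^{(l)}$, the vector $M^{(l-1)}-N$ has mean $s(M^{(l)}-N)$, where $s=(2^{l-1}-1)/(2^l-1)<1/2$. Therefore $\delta=(1-s)\big(\E[N\given M^{(l)}]-2^{-l}M^{(l)}\big)$ and $K_{l-1}-K_l\ge r_l/2$. Summing over $l$ concludes.
\end{proof}

For $f\in\mathcal C$ and $\Lambda\ge1$, put
\[
f_\Lambda\doteq1+\frac{f-1}\Lambda\in\mathcal C,\qquad g_\Lambda\doteq1-\frac1{f_\Lambda}.
\]
The next lemma is the main step. If a data-dependent $g_\Lambda$ scores highly on $N$, then either $N$ can be recognised within the noise, or a resampled copy of $g_\Lambda$ scores highly on the noise itself. The second alternative is limited by $T$, because many such copies can be mixed into one element of $\mathcal C$.

\begin{lemma}
\label{lem:one-scale}
Let $f\in\mathcal C$ be a function of $N$, and let $l\ge1$, $\Lambda\ge16^l$ and $0<\varepsilon\le1/10$. With $g=g_\Lambda$ and $\gamma=-\E\ip{\mu}{g}$,
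\[
\E\ip{N}{g}\le\frac{r_l+2^{1-l}T}\varepsilon+5\varepsilon\,\E\ip{N}{g^2}+3\cdot8^l\gamma .
\]
\end{lemma}

\begin{proof}
We have $-1/(\Lambda-1)<g<1$ and $f_\Lambda-1-g=g^2/(1-g)\ge g^2/2$. With \eqref{eq:mean-f}, this gives
\begin{equation}
\label{eq:variance}
0\le\E\ip{\mu}{g^2}\le2\gamma .
\end{equation}
Put $J=2^l$ and $\lambda=J-1$. Write $M=M^{(l)}=N+N'$, where $N'\sim\Poi(\lambda\mu)$ is independent of $N$. Then
\begin{equation}
\label{eq:V}
\E\ip{M}{g}=\E\ip{N}{g}-\lambda\gamma,
\qquad
V\doteq\E\ip{M}{g^2}\le\E\ip{N}{g^2}+2\lambda\gamma .
\end{equation}

\emph{Resampling.} Let $(\tilde f,\tilde g)$ be a conditionally independent copy of $(f,g)$ given $M$. By conditional independence and the Cauchy--Schwarz inequality,
\[
\E\ip{N}{\tilde g}=\E\ip{\E[N\given M]}{g}\le2^{-l}\,\E\ip{M}{g}+\sqrt{r_lV}.
\]
Since $\E\ip{M}{g}=\E\ip{M}{\tilde g}=\E\ip{N}{\tilde g}+\E\ip{N'}{\tilde g}$, it follows that
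\begin{equation}
\label{eq:resample}
(1-2^{-l})\,\E\ip{M}{g}\le\sqrt{r_lV}+\E\ip{N'}{\tilde g}.
\end{equation}

\emph{Mixing.} Let $(N'_i,\tilde f_i,\tilde g_i)$, for $i=1,\dots,J$, be independent copies of $(N',\tilde f,\tilde g)$, and let $S=\sum_i\tilde g_i$. Then $\varepsilon S\ge-1/2$ and
\[
1+\varepsilon S\le1+\frac\varepsilon\Lambda\sum_{i=1}^J(\tilde f_i-1).
\]
The right-hand side is a convex combination of $1$ and the $\tilde f_i$. Since $\mathcal C$ is convex and contains every positive vector below one of its elements, $1+\varepsilon S\in\mathcal C$. The vector $\sum_iN_i'$ has law $\Poi(J\lambda\mu)$, and $\phi(J\lambda\mu)=0$. We now use Lemma~\ref{lem:gap}, the definition of $\mathcal C$, and $\log(1+s)\ge s-s^2$ for $s\ge-1/2$:
\[
T\ge\E\phi\Big(\sum_iN_i'\Big)\ge J\,\E\ip{N_1'}{\log(1+\varepsilon S)}\ge J\,\E\ip{N_1'}{\varepsilon S-\varepsilon^2S^2}.
\]
As $N_1'$ is independent of $\tilde g_2,\dots,\tilde g_J$, we have $\E\ip{N_1'}{S}=\E\ip{N'}{\tilde g}-\lambda^2\gamma$. Moreover $S^2\le2\tilde g_1^2+2\lambda\sum_{i\ge2}\tilde g_i^2$ and $\E\ip{N'}{\tilde g^2}\le\E\ip{M}{\tilde g^2}=V$. So \eqref{eq:variance} gives $\E\ip{N_1'}{S^2}\le2V+4\lambda^3\gamma$. Since $\lambda^2+4\varepsilon\lambda^3\le8^l$, we obtain
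\begin{equation}
\label{eq:noise}
\E\ip{N'}{\tilde g}\le\frac{T}{\varepsilon J}+2\varepsilon V+8^l\gamma .
\end{equation}

Insert \eqref{eq:noise} in \eqref{eq:resample}, and use $1-2^{-l}\ge1/2$ and $2\sqrt{r_lV}\le r_l/\varepsilon+\varepsilon V$. This gives
\[
\E\ip{M}{g}\le\frac{r_l+2^{1-l}T}\varepsilon+5\varepsilon V+2\cdot8^l\gamma .
\]
The lemma follows from \eqref{eq:V} and $(1+10\varepsilon)\lambda\le8^l$.
\end{proof}

It remains to integrate over the scales $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:two-scale}]
Let $\kappa=192$ and $\varepsilon=1/320$. Take $f=\exp(\nabla\phi(N+\kappa\mu))\in\mathcal C$ and put $B=\E\ip{N}{\log f}$, which is finite because $Q$ has finite support. Euler's identity and \eqref{eq:mean-f} give
\begin{equation}
\label{eq:B}
\E\phi(N+\kappa\mu)=\E\ip{N+\kappa\mu}{\log f}\le B .
\end{equation}
Inequality \eqref{eq:central}, for the element $1\in\mathcal C$ and the point $N+\kappa\mu$, reads $\ip{N+\kappa\mu}{1/f-1}\le0$. With \eqref{eq:mean-f} and $1/f-1\ge1-f$, it yields
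\begin{equation}
\label{eq:optimality}
0\le\kappa\ip{\mu}{1/f-1}\le\ip{N}{1-1/f}\le\ip{N}{\log f}.
\end{equation}
By convexity, $-g_\Lambda\le(1/f-1)/\Lambda$. The quantity $\gamma$ of Lemma~\ref{lem:one-scale} is therefore at most $B/(\kappa\Lambda)$.

The derivatives of $\log f_\Lambda$ and $g_\Lambda$ with respect to $\log\Lambda$ are $-g_\Lambda$ and $g_\Lambda^2-g_\Lambda$. Hence
\[
\int_{16}^\infty g_\Lambda\,\frac{\mathrm d\Lambda}\Lambda=\log f_{16}\ge\frac{\log f}{16},
\qquad
\int_1^\infty g_\Lambda^2\,\frac{\mathrm d\Lambda}\Lambda=\log f-\Big(1-\frac1f\Big).
\]
By \eqref{eq:optimality}, the second identity gives $\int_1^\infty\E\ip{N}{g_\Lambda^2}\,\mathrm d\Lambda/\Lambda\le B$.

Apply Lemma~\ref{lem:one-scale} for $\Lambda\in[16^l,16^{l+1})$, integrate against $\mathrm d\Lambda/\Lambda$, and sum over $l\ge1$. With Lemma~\ref{lem:budget}, we find
\[
\frac B{16}\le\frac{\log16}\varepsilon\,(2K+2T)+5\varepsilon B+\frac{3B}\kappa\sum_{l\ge1}\frac{8^l}{16^l}
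=\frac{2\log16}\varepsilon\,(K+T)+\frac B{32}.
\]
Combining this with \eqref{eq:B} and Lemma~\ref{lem:regularise} gives $\E\phi(N)\le C_0(K+T)$, with $C_0$ universal.

Choose $Q$ proportional to $e^{\phi/C_0}\,\Poi(\mu)$ on a finite set, and let this set increase. We obtain
\[
\E\exp(\phi(M)/C_0)\le e^T\qquad\text{for }M\sim\Poi(np).
\]
Now $M$ has the law of $N_L$, where $L$ is an independent Poisson variable with mean $n$. For $n/2\le m\le n$, a uniform subsample of size $m$ satisfies $\E[N_m\given N_n]=(m/n)N_n$. By Jensen's inequality and $\phi\ge0$,
\[
\E\exp\big(\phi(N_n)/(2C_0)\big)\le\E\exp\big(\phi(N_m)/C_0\big).
\]
The probability $\Prob(n/2\le L\le n)$ is positive for each $n\ge1$ and tends to $1/2$, so it is at least a universal constant $c_0>0$. Thus
\[
\E\exp\big(\phi(N_n)/(2C_0)\big)\le e^T/c_0\le e^{C_1T},\qquad C_1\doteq1+\log(1/c_0),
\]
where we used $T\ge1$. Another application of Jensen's inequality gives $\E\exp(\phi(N_n)/C)\le e^T$ with $C=2C_0C_1$. Lemma~\ref{lem:reduction} extends this bound to all targets, and the tail bound follows from Markov's inequality.
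\end{proof}

\end{document}
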